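\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Learn}{\mathrm{Learn}}

\title{Exogenous Noise Is a Second-Order Cost: The Leading-Order Sample Complexity of Exogenous Block MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An agent that acts on rich observations sees much that it cannot influence. The exogenous block Markov decision process (MDP) models this by mixing a small controlled state with arbitrary, temporally correlated noise. It has been an open question whether such processes can be learned online, under stochastic dynamics and from a class of state decoders alone, at a cost comparable to that of ordinary block MDPs. We show that to leading order in the accuracy they can. With $S$ controlled states, $A$ actions, horizon $H$, and decoder class $\Phi$, an $\varepsilon$-optimal policy can be learned from
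\[
O\big(H^3SA(\log|\Phi|+S\log A)/\varepsilon^2\big)+(SAH)^{O(\log H)}\log|\Phi|/\varepsilon
\]
episodes, without resets, reachability conditions, or restrictions on the noise. We also prove a lower bound of order $SA\log|\Phi|/\varepsilon^2$, so for large decoder classes the leading term is minimax optimal in every parameter except the horizon. The main step is to remove the confounding between state and noise that an imperfect decoder creates during exploration. We do this with error of order $1/n$ after $n$ episodes, faster than the $n^{-1/2}$ rate at which values can be estimated. The results are statistical, and whether the second-order term can also be made polynomial remains open.
\end{abstract}

\noindent\textbf{Keywords:} reinforcement learning; exogenous block MDP; representation learning; confounding; policy cover; sample complexity; minimax rate

\section{Introduction}

A robot's camera records its own position together with the weather, the traffic, and the people passing by. Only the position responds to its actions. A common strategy is to learn a decoder that extracts the controlled part of the observation and to plan with the decoded state. When the rest of the observation is drawn afresh at each step, the model is a block MDP, and this strategy succeeds with a number of episodes polynomial in the number of states, the number of actions, the horizon, and the logarithm of the size of the decoder class \citep{jiang2017,du2019,misra2020,mhammedi2023}. Distractors, however, persist over time. \citet{efroni2022a} introduced the exogenous block MDP (Ex-BMDP) to describe them and asked whether the amount of data needed can still scale with the controlled state alone.

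The obstacle is confounding. A policy built on a slightly wrong decoder reacts to the noise, so the state it reaches becomes correlated with the noise. Because the noise persists, it also affects the later behavior of the policy. Comparisons between actions are then biased, and the learner needs exactly these comparisons to correct its decoder. Two elementary methods avoid the bias. One can run a tabular algorithm for every decoder, at a cost linear in the number of decoders, or reweight uniformly random trajectories, at a cost exponential in the horizon. In both cases the large factor multiplies $\varepsilon^{-2}$, where $\varepsilon$ is the accuracy.

Existing polynomial guarantees need more structure or more access. With deterministic or nearly deterministic dynamics, one can explore with fixed action sequences, which cannot react to the noise \citep{efroni2022a,levine2025}. Stochastic dynamics can be handled when the controlled state is a small subset of observed coordinates \citep{efroni2022b}. \citet{xie2023} showed that Ex-BMDPs have small coverability, which suffices given a Bellman-complete class of value functions, but a decoder class does not supply one. The closest result is that of \citet{mhammedi2024}, who learn general Ex-BMDPs with a simulator that can be reset to earlier observations. The online problem has remained open \citep[see also][]{amortila2024}. To our knowledge, no bound for it has been published in which the coefficient of $\varepsilon^{-2}$ is polynomial.

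We make four contributions. First, we measure confounding by a nonnegative quantity, the defect of an exploration policy, and reduce its control to identifying finitely many optimal actions that are separated by a margin (Section~\ref{sec:theory}). Second, we give a recursive procedure that attains defect $\Delta$ with a number of episodes proportional to $1/\Delta$ and quasi-polynomial in the size of the problem (Sections~\ref{sec:experiments}--\ref{sec:select}). Third, we show that policy optimization then has a polynomial first-order error, to which the defect only adds a remainder (Section~\ref{sec:optimize}). Finally, we prove a lower bound that matches the resulting leading term up to a factor $H^3$ (Section~\ref{sec:lower}).

\section{Setup and main result}
\label{sec:setup}

\subsection{Episodes and exogenous noise}

Let $\cS$ be a set of $S$ endogenous states, $\cA$ a set of $A$ actions, and $H$ the horizon, with $S,A,H\ge2$. Each episode begins with independent draws of an exogenous variable $\xi\sim\Lambda$ and a state $s_1\sim p_1$. At time $t=1,\ldots,H$ the learner observes
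\[
x_t=X_t(s_t,\xi),
\]
takes an action $\alpha_t$, and receives a reward $r_t\ge0$. Given $\xi$ and the past up to $\alpha_t$, the reward has mean $R_t(s_t,\alpha_t)$ and the next state has law $P_t(\cdot\mid s_t,\alpha_t)$. We normalize so that $\sum_tr_t\le1$ almost surely under every policy. The learner knows none of $\Lambda,p_1,X_t,P_t,R_t$, and every episode starts at time $1$.

The variable $\xi$ takes values in an arbitrary measurable space. To recover the model of \citet{efroni2022a} with endogenous rewards, let $\xi$ consist of the whole path of the exogenous Markov chain and the random seeds of the emissions. We need neither a Markov property for the noise nor the ability to decode it.

\subsection{Decoders and sample complexity}

\begin{assumption}[Realizable decoder]\label{ass:dec}
The learner has a finite class $\Phi$ of measurable maps from observations to $\cS$, with $|\Phi|\ge2$. For each $t$, some $\phi^\star_t\in\Phi$ satisfies $\phi^\star_t\{X_t(s,\xi)\}=s$ for all $s$ and $\xi$.
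\end{assumption}

Write $J(\pi)$ for the expected total reward of a policy $\pi$. By dynamic programming conditional on $\xi$, it is maximized by a deterministic policy $\pi^\star$ that depends only on $(t,s_t)$. A policy is $\varepsilon$-optimal if its value is at least $J(\pi^\star)-\varepsilon$. Given $S,A,H,|\Phi|$, let $n^\star(\varepsilon)$ be the smallest number of episodes with which, for every class of that size, some algorithm returns an $\varepsilon$-optimal policy with probability at least $7/8$ in every model satisfying Assumption~\ref{ass:dec}. Logarithms are natural unless a base is shown.

\subsection{Main result}

\begin{theorem}[Sample complexity]\label{thm:main}
There is a universal constant $C$ such that, for every $\varepsilon\in(0,1)$,
\[
n^\star(\varepsilon)\le
\underbrace{C\,\frac{H^3SA\,(\log|\Phi|+S\log A)}{\varepsilon^2}}_{\text{policy optimization}}
+\underbrace{(SAH)^{C\log H}\,\frac{\log|\Phi|}{\varepsilon}}_{\text{removal of confounding}}.
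\]
\end{theorem}

Appendix~\ref{app:proofs} contains all proofs. The first term dominates once $\varepsilon\le(SAH)^{-C\log H}$, a threshold that does not depend on the decoder class or on the noise. Confidence $1-\delta$ costs a further factor $O\{\log(2/\delta)\}$: repeat the algorithm, evaluate each output on fresh episodes, and keep the best.

\section{When is exploration free of confounding?}
\label{sec:theory}

Throughout, $D=SAH\ge8$. We have not tried to optimize powers of $D$.

\subsection{Reach kernels and margins}

A \emph{latent model} $M$ is a family of substochastic kernels $M_t(s'\mid s,\alpha)$ on $\cS$. For $t\le b$, its \emph{reach kernel} is defined by $V^M_{b,b}(s,s')=\one\{s=s'\}$ and
\[
Q^M_{t,b}(s,\alpha,s')=\sum_zM_t(z\mid s,\alpha)V^M_{t+1,b}(z,s'),\qquad
V^M_{t,b}(s,s')=\max_\alpha Q^M_{t,b}(s,\alpha,s').
\]
Thus $V^M_{t,b}(s,s')$ is the largest probability of moving from $s$ at time $t$ to $s'$ at time $b$. Let $\pi^M_{t,b}(s,s')$ be the maximizing action, with ties broken in a fixed order.

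Actions that are nearly tied are expensive to rank, so the learner removes near ties in advance. It draws independent variables $\theta_t(\alpha)$, uniform on $[1-1/(2H),1]$, and works with the \emph{thinned model}
\[
\tilde P_t(s'\mid s,\alpha)=\theta_t(\alpha)P_t(s'\mid s,\alpha).
\]
It can simulate this model by discarding an episode with probability $1-\theta_t(\alpha)$ whenever it plays $\alpha$ at time $t$. We omit the superscript when $M=\tilde P$.

\begin{proposition}[Thinning creates a margin]\label{prop:margin}
With probability at least $63/64$, for all $t<b$, all $s,s'$, and all $\alpha\ne\pi_{t,b}(s,s')$,
\begin{equation}\label{eq:margin}
Q_{t,b}(s,\alpha,s')\le(1-D^{-5})\,V_{t,b}(s,s').
\end{equation}
\end{proposition}

This is an isolation argument in the style of \citet{mulmuley1987}, and \citet{mhammedi2024} use randomized rounding for a related purpose. The margin does not depend on $\varepsilon$, and thinning reduces reach probabilities by at most a factor of two.

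\subsection{Controllers and their defect}

A \emph{block} on the interval $[a,b]$ chooses the actions at times $a,\ldots,b-1$ and outputs a flag $F\in\{0,1\}$, using the observations in that interval and fresh randomness. It carries a known \emph{scale} $B\ge1$, and its kernel is
\[
C_\xi(s,s')=B\,\Prob(F=1,s_b=s'\mid s_a=s,\xi).
\]
When blocks are run in succession, we multiply their flags and their scales, so their kernels multiply as matrices. A \emph{sampler} for time $a$ is a succession of blocks on $[1,a]$, and we identify it with the measure $\nu(s,d\xi)=B\,\Prob(F=1,s_a=s,\xi\in d\xi)$. The simplest block is the \emph{step} $\alpha$ at time $t$. It plays $\alpha$, draws $F\sim\mathrm{Bernoulli}\{\theta_t(\alpha)\}$, and has scale $1$ and kernel $\tilde P_t(\cdot\mid\cdot,\alpha)$.

\begin{definition}[Controller and defect]\label{def:controller}
A \emph{candidate} is a pair $(\phi,M)$ of a decoder sequence $\phi\in\Phi^H$ and a latent model. Its \emph{controller} on $[a,b]$ is the following block of scale $S$. Draw a goal $g$ uniformly from $\cS$ and take the step $\pi^M_{t,b}\{\phi_t(x_t),g\}$ at each time $t=a,\ldots,b-1$. Set $F=1$ if all steps have flag $1$ and $\phi_b(x_b)=g$. The \emph{defect} of the controller from a sampler $\nu$ for time $a$ is
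\[
\sum_{s,s'}\int\{V_{a,b}(s,s')-C_\xi(s,s')\}\,\nu(s,d\xi).
\]
\end{definition}

\begin{proposition}[The defect bounds confounding]\label{prop:defect}
For every candidate and all $\xi,s,s'$,
\[
0\le V_{a,b}(s,s')-C_\xi(s,s')\le\sum_{t=a}^{b-1}\sum_zV_{a,t}(s,z)V_{t,b}(z,s')\,\one\{\bar\alpha_t(z)\ne\pi_{t,b}(z,s')\},
\]
where $\bar\alpha_t(z)=\pi^M_{t,b}\big[\phi_t\{X_t(z,\xi)\},\phi_b\{X_b(s',\xi)\}\big]$.
\end{proposition}

The first inequality holds separately for every value of the noise. The defect is therefore an $L_1$ distance between the controller's kernel and a kernel that does not involve $\xi$. The second inequality shows that the decoder need not be correct: its labels may be permuted in a way that depends on $\xi$, provided that they lead to the right actions. That maximal reach probabilities do not depend on the noise underlies the analyses of \citet{efroni2022b} and \citet{xie2023}. Policies indexed by a randomly drawn goal label are used for block MDPs by \citet{mhammedi2023}.

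\section{Learning workflow}
\label{sec:workflow}

The learner first builds controllers with a procedure $\Learn(a,b,\nu,\Delta)$, which takes an interval with $a<b$, a sampler $\nu$ of scale $B$ for time $a$, and a target defect $\Delta\le1$. It then uses the controllers to optimize the reward. The parameters of a call are
\begin{equation}\label{eq:params}
\beta=D^{-8},\qquad\eta=D^{-23}\Delta,\qquad\zeta=2D^6\eta,\qquad\tau=D^4\zeta/\beta.
\end{equation}
Here $\beta$ is a relative precision and is the same for every $\Delta$, whereas $\eta,\zeta,\tau$ are masses proportional to $\Delta$. We also set $k_0=\lceil\log_2H\rceil$ and $\lambda=\log(D^{3k_0+13}|\Phi|^7)$.

\subsection{Relays and experiments}
\label{sec:experiments}

A controller for a long interval is tested with controllers for intervals of half the length. A \emph{relay} on $[t,u]$ is empty if $u=t$, and is a uniformly random step with scale $A$ if $u=t+1$. Otherwise it consists of two controllers, on $[t,m]$ and $[m,u]$, where $m=\lfloor(t+u)/2\rfloor$. Its ideal kernel in a latent model $M$ is
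\[
K^M_{t,u}(s,s')=
\begin{cases}
\one\{s=s'\},&u=t,\\
\sum_\alpha M_t(s'\mid s,\alpha),&u=t+1,\\
\sum_zV^M_{t,m}(s,z)V^M_{m,u}(z,s'),&u\ge t+2.
\end{cases}
\]
We use the convention $0/0=0$ and write $\rho^M_{t,u}=V^M_{t,u}/K^M_{t,u}$ for the entrywise ratio.

\begin{proposition}[Relay kernels]\label{prop:relay}
For every latent model and all $t\le u\le b$,
\[
V^M_{t,u}(s,z)V^M_{u,b}(z,s')\le V^M_{t,b}(s,s')\le K^M_{t,b}(s,s')\le D\,V^M_{t,b}(s,s').
\]
\end{proposition}

The call $\Learn(a,b,\nu,\Delta)$ performs the following experiments, for all $a\le t\le u<b$ and $\alpha\in\cA$:
\begin{align*}
E_{t,u,\alpha}:&\quad\nu,\ \text{relay on }[a,t],\ \text{relay on }[t,u],\ \text{step }\alpha,\ \text{relay on }[u+1,b];\\
E_{t,u+1}:&\quad\nu,\ \text{relay on }[a,t],\ \text{relay on }[t,u+1],\ \text{relay on }[u+1,b].
\end{align*}
There are at most $D^2$ experiments, each containing at most six controllers. Within each experiment the controllers are learned from left to right. Each is obtained by a recursive call with target defect $\eta$, from the sampler formed by all blocks that precede it. A call with $b=a+1$ makes no recursive calls.

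Each experiment is then run for $\lceil2B\lambda/(\beta\eta)\rceil$ fresh episodes. For an event $G$, let $\hat E(G)$ be the scale of experiment $E$ times the fraction of episodes in which $F=1$ and $G$ occurs. In the analysis, $E^\circ$ denotes the \emph{ideal measure} of $\xi$ and the states at the block boundaries in $[a,b]$. It is obtained by keeping $\nu$ and replacing the kernel of every subsequent controller by the reach kernel.

\subsection{Screening the candidates}
\label{sec:screen}

Without confounding, the route by which a state was reached says nothing about the noise. The two kinds of experiment should therefore agree on everything observed from time $u+1$ onward, up to a factor that the latent model determines. We check this using every other decoder as a witness.

\begin{definition}[Admissible candidate]\label{def:admissible}
A candidate $(\phi,M)$ is \emph{admissible} if
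\begin{equation}\label{eq:test}
\hat E_{t,u,\alpha}\big(G\cap\{\phi_u(x_u)=i\}\big)\ge(1-2\beta)\,\kappa\,\hat E_{t,u+1}(G)-2D\zeta
\end{equation}
for all $\psi\in\Phi^H$, $a\le t\le u<b$, $\alpha\in\cA$, and $o,s,i,i',z',g,s'\in\cS$. Here, with $y_t=(\phi_t(x_t),\psi_t(x_t))$,
\[
G=\{y_t=(o,s),\ y_{u+1}=(i',z'),\ y_b=(g,s')\},\qquad
\kappa=\frac{K^M_{t,u}(o,i)\,M_u(i'\mid i,\alpha)}{K^M_{t,u+1}(o,i')}.
\]
\end{definition}

The factor $\kappa$ plays the role of the backward probabilities of \citet{du2019} and \citet{misra2020}. For two decoder sequences, call an event $c=\{y_t=(o,s),\ y_b=(g,s')\}$ a \emph{cell} at time $t$. Cells are the events $G$ with $u+1=b$ and $(i',z')=(g,s')$. We say that a call is \emph{accurate} if
\begin{equation}\label{eq:accurate}
(1-\beta)E^\circ(\cdot)-\zeta\le\hat E(\cdot)\le(1+\beta)E^\circ(\cdot)+\zeta
\end{equation}
for every pair of an experiment and an event that can appear in \eqref{eq:test}.

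\begin{proposition}[Admissible candidates do not overstate reach]\label{prop:sound}
In an accurate call, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item The true candidate $(\phi^\star,\tilde P)$ is admissible.
\item Let $(\phi,M)$ be admissible, take $\psi=\phi^\star$, and let $c=\{y_t=(o,s),\ y_b=(g,s')\}$ be a cell with $E^\circ_{t,b}(c)\ge\tau$. Then
\begin{equation}\label{eq:sound}
\rho^M_{t,b}(o,g)\le\frac{Q_{t,b}\{s,\pi^M_{t,b}(o,g),s'\}}{K_{t,b}(s,s')}+5\beta H.
\end{equation}
\end{enumerate}
\end{proposition}

Part (b) is the central step. Its proof averages the true reach kernel over the observations to which the candidate assigns the same label. The test makes these averages an approximate supersolution of the candidate's own Bellman equation, so that errors add over time and do not multiply.

\subsection{Selecting a controller}
\label{sec:select}

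An admissible candidate may still understate what can be reached. We exclude this by pairwise comparisons on the joint partition of two candidates, a device due to \citet{xie2021}. An admissible $(\phi,M)$ is \emph{undominated} if, for every admissible $(\psi,M')$, every $a\le t<b$, and every cell $c=\{y_t=(o,s),\ y_b=(g,s')\}$ with $\hat E_{t,b}(c)\ge3\tau$,
\begin{equation}\label{eq:undominated}
\rho^{M'}_{t,b}(s,s')\le\rho^M_{t,b}(o,g)+5\beta H.
\end{equation}
The call returns the controller of any undominated candidate, or an arbitrary controller if there is none. The data enter this choice only through finitely many counts.

\begin{proposition}[One level of the recursion]\label{prop:level}
If \eqref{eq:margin} holds and a call is accurate, the controller it returns has defect at most $\Delta$ from $\nu$.
\end{proposition}

For $t=2,\ldots,H$, the learner runs $\Learn(1,t,p_1\otimes\Lambda,\Delta)$ from the empty sampler. For $t=1$ it takes any controller on $[1,1]$, whose kernel is the identity. Let $\mu_t$ be the sampler given by the $t$th controller, and put
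\[
v_t(s)=\sum_{s_1}p_1(s_1)V_{1,t}(s_1,s),\qquad\mu^\circ_t(s,d\xi)=v_t(s)\,\Lambda(d\xi).
\]

\begin{theorem}[Confounding is removed at rate $1/n$]\label{thm:deconf}
These calls use at most $\lambda D^{32k_0+35}/\Delta$ episodes. With probability at least $0.98$, for every $t$ the measure $\mu^\circ_t-\mu_t$ is nonnegative and has total mass at most $\Delta$.
\end{theorem}

\begin{corollary}[Reward-free exploration]\label{cor:cover}
On the event in Theorem~\ref{thm:deconf}, let $\pi_{t,g}$ be the policy that the $t$th controller follows with goal $g$. For every policy $\pi$ and every measurable set $O$ of observations,
\[
\Prob^\pi(x_t\in O)\le2\sum_{g\in\cS}\Prob^{\pi_{t,g}}(x_t\in O)+2\Delta.
\]
\end{corollary}

\begin{remark}[Why the rate is fast]
The procedure never estimates a large probability to additive accuracy $\Delta$. On a cell of mass at least $8\tau$, the fixed relative precision $\beta$ identifies the optimal action exactly, because of the margin. The other cells contribute at most their mass. Reducing $\Delta$ only requires seeing rarer cells, at a cost proportional to $1/\Delta$.
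\end{remark}

\subsection{Policy optimization}
\label{sec:optimize}

Under $\mu_t^\circ$, the state is independent of the noise. The density of the optimal policy's occupancy with respect to $\mu_t^\circ$ is therefore a function of $\phi_t^\star(x_t)$. It suffices to choose good actions simultaneously on every set of observations that a decoder can describe. This is a multi-group learning problem \citep{tosh2022}. We solve it with sleeping experts \citep{blum2007} and the multiple-rate product update of \citet{gaillard2014}, inside the backward policy search of \citet{bagnell2003}.

Let $L=\log|\Phi|+S\log(A+1)$ and $n\ge4SAL$. An \emph{expert} is a triple $e=(\phi,\sigma,k)$ with $\phi\in\Phi$, $\sigma:\cS\to\cA\cup\{\bot\}$, and $k\in\{0,1,\ldots\}$. It recommends $e(x)=\sigma\{\phi(x)\}$, where $\bot$ means that it abstains. Its initial weight and its learning rate are
\[
W_e=\frac{2^{-k-1}}{|\Phi|(A+1)^S},\qquad\omega_e=2^{-k/2}\sqrt{\frac{SL}{An}}.
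\]
For $t=H,\ldots,1$, reset the weights and repeat the following for $j=1,\ldots,n$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item Define the action distribution $p^{(j)}(\alpha\mid x)\propto\sum_eW_e\,\omega_e\one\{e(x)=\alpha\}$.
\item Run the $t$th controller and record its flag $F$. Draw $\alpha_t$ uniformly, follow $\hat\pi_{t+1},\ldots,\hat\pi_H$, and set $\hat r(\alpha)=AF\,\one\{\alpha_t=\alpha\}\sum_{u\ge t}r_u$.
\item Set $Z_{j,e}=\hat r\{e(x_t)\}-\sum_\alpha p^{(j)}(\alpha\mid x_t)\hat r(\alpha)$, or $Z_{j,e}=0$ if $e$ abstains. Multiply $W_e$ by $1+\omega_eZ_{j,e}$.
\end{enumerate}
The policy for time $t$ is the average $\hat\pi_t=n^{-1}\sum_jp^{(j)}$.

\begin{theorem}[First- and second-order error]\label{thm:opt}
Conditionally on any outcome of the first stage in the event of Theorem~\ref{thm:deconf},
\[
\E\{J(\pi^\star)-J(\hat\pi)\}\le22H\sqrt{\frac{SAL}{n}}+2H\Delta.
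\]
\end{theorem}

The recursion enters this bound only through $\Delta$. The samplers used inside it have large scales, but each final controller has scale $S$, and only that scale affects the variance.

\section{A lower bound on the leading term}
\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $c>0$ such that, if $S\ge16$, $H\ge1+\log_2S$, $|\Phi|\ge(SA)^4$, and $\varepsilon\le1/8$, then
\[
n^\star(\varepsilon)\ge c\,SA\log|\Phi|/\varepsilon^2.
\]
The bound already holds for block MDPs.
\end{theorem}

The construction hides one profitable choice among order $SA$ alternatives, and makes that choice the only source of information about the decoder. Combining it with Theorem~\ref{thm:main} gives the leading-order rate.

\begin{corollary}[Leading-order sample complexity]\label{cor:rate}
If $S\ge16$, $H\ge1+\log_2S$, and $|\Phi|\ge\max\{A^S,(SA)^4\}$, then
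\[
c\,SA\log|\Phi|\le\liminf_{\varepsilon\to0}\varepsilon^2n^\star(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^2n^\star(\varepsilon)\le2C\,H^3SA\log|\Phi|.
\]
\end{corollary}

\section{Discussion}

Learning in an Ex-BMDP involves two statistical tasks with different rates. Making exploration independent of the noise is a classification task with a margin, and its error decays as $1/n$. Ranking actions whose values are close is an estimation task, and its error decays as $n^{-1/2}$. In our analysis, temporal correlation makes only the first task harder. For large decoder classes and high accuracy, arbitrary exogenous noise therefore raises the minimax sample complexity by at most a factor of order $H^3$. In particular, there can be no lower bound of the form $c'/\varepsilon^2$, valid for all small $\varepsilon$, with $c'$ superpolynomial in $S,A,H,\log|\Phi|$.

Several questions remain. Theorem~\ref{thm:main} is not a fully polynomial bound: at constant accuracy its quasi-polynomial term dominates, and we do not know whether that term is necessary. It arises because each of the $O(\log H)$ levels of the recursion loses a polynomial factor. The bounds in Corollary~\ref{cor:rate} differ by $H^3$, and we have not shown that the term $S\log A$ is needed for small decoder classes. The procedure searches over decoders and latent models, so it is not computationally efficient. Finally, we assume that the endogenous state is exactly decodable by a member of $\Phi$.

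\appendix

\section{Proofs}
\label{app:proofs}

\paragraph{Proposition~\ref{prop:margin}.} Fix $t,b,s,s'$ and $\alpha\ne\alpha'$, and abbreviate $Q(\alpha)=Q_{t,b}(s,\alpha,s')$. Condition on all thinning variables except $\theta_t(\alpha)$. Then $Q(\alpha')$ is fixed, and $Q(\alpha)=\theta_t(\alpha)q$ for a fixed $q\ge0$. With $\gamma=D^{-5}$, consider the event
\[
(1-\gamma)Q(\alpha')<Q(\alpha)\le Q(\alpha').
\]
It requires $q>0$ and $\theta_t(\alpha)\in((1-\gamma)h,h]$, where $h=Q(\alpha')/q$. If this interval meets $[0,1]$, then $h\le2$ and its length is at most $2\gamma$. The event therefore has probability at most $4H\gamma\le D\gamma$. A failure of \eqref{eq:margin} implies one of at most $D^2$ such events, so it has probability at most $D^{-2}\le1/64$.

\paragraph{Proposition~\ref{prop:defect}.} Fix $\xi$ and $s'$. An episode ending in $s'$ can have $F=1$ only if $g=\phi_b\{X_b(s',\xi)\}$, and the probability $1/S$ of this goal cancels the scale. Hence $C_\xi(s,s')$ is the probability of reaching $s'$ from $s$ in the thinned model under the Markov policy $\bar\alpha$. Let $d_t$ be the occupancy of that policy, so that $d_t(z)\le V_{a,t}(s,z)$. Telescoping $\sum_zd_t(z)V_{t,b}(z,s')$ gives
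\[
V_{a,b}(s,s')-C_\xi(s,s')=\sum_{t=a}^{b-1}\sum_zd_t(z)\big[V_{t,b}(z,s')-Q_{t,b}\{z,\bar\alpha_t(z),s'\}\big].
\]
Each bracket lies in $[0,V_{t,b}(z,s')]$ and vanishes when $\bar\alpha_t(z)=\pi_{t,b}(z,s')$.

\paragraph{Proposition~\ref{prop:relay}.} Aiming for $z$ until time $u$ and for $s'$ afterward is one way to reach $s'$, which gives the first inequality. For $b\ge t+2$, the second follows by decomposing an optimal policy according to its state at the midpoint, and the third by applying the first to each of the $S$ terms of $K^M_{t,b}$. For $b=t+1$, they compare a sum of $A$ nonnegative numbers with their maximum. For $b=t$, both kernels are the identity.

\paragraph{Proposition~\ref{prop:sound}(a).} By Proposition~\ref{prop:relay}, every latent model satisfies
\[
K^M_{t,u}(o,i)M_u(i'\mid i,\alpha)\le D\,V^M_{t,u}(o,i)V^M_{u,u+1}(i,i')\le D\,K^M_{t,u+1}(o,i').
\]
Thus $0\le\kappa\le D$, and the numerator of $\kappa$ vanishes whenever the denominator does. Write $\hat Y$ and $\hat U$ for the estimates on the left and right of \eqref{eq:test}, and $Y$ and $U$ for their ideal values. Let
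\[
\nu_t(s,d\xi)=\sum_{s_a}\nu(s_a,d\xi)K_{a,t}(s_a,s).
\]
For the true candidate, the labels $o,i,i',g$ are the states at times $t,u,u+1,b$. Let $\Gamma$ be the $\nu_t(o,\cdot)$-measure of the set of $\xi$ for which $\psi$ assigns the labels $s,z',s'$ to $X_t(o,\xi),X_{u+1}(i',\xi),X_b(g,\xi)$. Because ideal kernels do not depend on $\xi$,
\[
Y=\Gamma K_{t,u}(o,i)\tilde P_u(i'\mid i,\alpha)K_{u+1,b}(i',g),\qquad
U=\Gamma K_{t,u+1}(o,i')K_{u+1,b}(i',g).
\]
Hence $Y=\kappa U$, and \eqref{eq:accurate} gives
\[
\hat Y\ge\frac{1-\beta}{1+\beta}\,\kappa(\hat U-\zeta)-\zeta\ge(1-2\beta)\kappa\hat U-2D\zeta.
\]

\paragraph{Proposition~\ref{prop:sound}(b).} We keep the notation of part (a). For an admissible candidate, \eqref{eq:test} and \eqref{eq:accurate} imply
\begin{equation}\label{eq:ideal}
Y\ge\frac{(1-2\beta)\kappa\{(1-\beta)U-\zeta\}-2D\zeta-\zeta}{1+\beta}\ge(1-4\beta)\kappa U-4D\zeta.
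\end{equation}
Now $\psi=\phi^\star$, so $s,z',s'$ are true states. Fix $t$ and the cell $c$, and define
\[
\Xi_c=\big\{\xi:\ \phi_t\{X_t(s,\xi)\}=o,\ \phi_b\{X_b(s',\xi)\}=g\big\},\qquad n_c=\nu_t(s,\Xi_c).
\]
The ideal mass of the cell is $m_c=E^\circ_{t,b}(c)=n_cK_{t,b}(s,s')$. For $t\le u\le b$, put
\[
N_u(i,z)=K_{t,u}(s,z)\,\nu_t\big(s,\{\xi\in\Xi_c:\phi_u\{X_u(z,\xi)\}=i\}\big),\qquad
w_u(i)=\sum_zN_u(i,z)V_{u,b}(z,s'),
\]
and for $u<b$ put $q_u(i,\alpha)=\sum_zN_u(i,z)Q_{u,b}(z,\alpha,s')$. These definitions give
\begin{equation}\label{eq:boundary}
q_u(i,\alpha)\le w_u(i),\qquad q_t(o,\alpha)=n_cQ_{t,b}(s,\alpha,s'),\qquad w_b(i)=m_c\one\{i=g\}.
\end{equation}
The two measures in \eqref{eq:ideal} satisfy
\[
U=N_{u+1}(i',z')K_{u+1,b}(z',s'),\qquad
\sum_{i'}Y=\sum_zN_u(i,z)\tilde P_u(z'\mid z,\alpha)K_{u+1,b}(z',s').
\]
Multiply \eqref{eq:ideal} by $\rho_{u+1,b}(z',s')\in[0,1]$ and sum over $i'$ and $z'$. Since $\rho K=V$ entrywise, we obtain
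\begin{equation}\label{eq:super}
q_u(i,\alpha)\ge(1-4\beta)\sum_{i'}\frac{K^M_{t,u}(o,i)M_u(i'\mid i,\alpha)}{K^M_{t,u+1}(o,i')}\,w_{u+1}(i')-4DS^2\zeta.
\end{equation}

We apply \eqref{eq:super} along the candidate's own optimal policy. Let $d_u$ be the occupancy in model $M$ of the policy $\pi^M_{u,b}(\cdot,g)$, started from $o$ at time $t$, and let $T_u(i)=d_u(i)/K^M_{t,u}(o,i)$. Because $d_u(i)\le V^M_{t,u}(o,i)\le K^M_{t,u}(o,i)$,
\[
0\le T_u(i)\le1,\qquad T_u(i)K^M_{t,u}(o,i)=d_u(i),\qquad T_t(i)=\one\{i=o\},\qquad T_b(g)=\rho^M_{t,b}(o,g).
\]
Set $f_u=\sum_iT_u(i)\,q_u\{i,\pi^M_{u,b}(i,g)\}$. Multiplying \eqref{eq:super} by $T_u(i)$ and summing over $i$ gives
\[
f_u\ge(1-4\beta)\sum_{i'}T_{u+1}(i')w_{u+1}(i')-4DS^3\zeta.
\]
By \eqref{eq:boundary}, the sum on the right is at least $f_{u+1}$ if $u+1<b$, and equals $m_c\rho^M_{t,b}(o,g)$ if $u+1=b$. Iterating, and using $4HS^3\le D^3$ and $\rho^M\le1$,
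\[
n_cQ_{t,b}\{s,\pi^M_{t,b}(o,g),s'\}=f_t\ge m_c\{\rho^M_{t,b}(o,g)-4\beta H\}-D^4\zeta.
\]
Dividing by $m_c\ge\tau=D^4\zeta/\beta$ proves \eqref{eq:sound}.

\paragraph{Proposition~\ref{prop:level}.} We first show that the true candidate is undominated. Since $\zeta\le\tau$, a cell with $\hat E_{t,b}(c)\ge3\tau$ has $E^\circ_{t,b}(c)\ge\tau$ by \eqref{eq:accurate}. Apply Proposition~\ref{prop:sound}(b) to any admissible competitor and bound $Q$ by $V$. This gives \eqref{eq:undominated} with the true candidate on the right. Together with Proposition~\ref{prop:sound}(a), it follows that the call returns an undominated candidate $(\phi,M)$.

Take $\psi=\phi^\star$ and a cell $c$ at time $t$ with $E^\circ_{t,b}(c)\ge8\tau$. Then $\hat E_{t,b}(c)\ge3\tau$. Use \eqref{eq:undominated} with the true candidate as the competitor, and then \eqref{eq:sound}. With $\alpha=\pi^M_{t,b}(o,g)$,
\[
\frac{V_{t,b}(s,s')}{K_{t,b}(s,s')}\le\rho^M_{t,b}(o,g)+5\beta H\le\frac{Q_{t,b}(s,\alpha,s')}{K_{t,b}(s,s')}+10\beta H.
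\]
The cell has positive mass, so $K_{t,b}(s,s')>0$ and hence $V_{t,b}(s,s')>0$. By Proposition~\ref{prop:relay},
\[
V_{t,b}(s,s')-Q_{t,b}(s,\alpha,s')\le10\beta HD\,V_{t,b}(s,s')<D^{-5}V_{t,b}(s,s').
\]
The margin \eqref{eq:margin} forces $\alpha=\pi_{t,b}(s,s')$.

Now integrate Proposition~\ref{prop:defect} against $\nu$, sum over $s'$, and bound $V_{a,t}$ and $V_{t,b}$ by $K_{a,t}$ and $K_{t,b}$. The term for time $t$ is at most the $E^\circ_{t,b}$-mass of the cells on which the two actions differ. There are at most $S^4$ such cells, each of mass less than $8\tau$. By \eqref{eq:params}, the defect is at most
\[
8HS^4\tau\le D^4\tau=2D^{22}\eta\le\Delta.
\]

\paragraph{Theorem~\ref{thm:deconf}.} A call on an interval of length $\ell\ge2$ makes at most $6D^2\le D^3$ recursive calls, on intervals of length at most $\lceil\ell/2\rceil$. The depth is therefore at most $k_0$. At depth $j$ there are at most $HD^{3j}$ calls, each with $B\le D^{6j}$ and target defect $D^{-23j}\Delta$. Each of them uses at most $3\lambda D^{33+29j}/\Delta$ episodes for its own experiments. Summing over $j$ gives the stated number of episodes.

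There are at most $D^{3k_0+1}$ calls in all, each with at most $D^2$ experiments. An event in \eqref{eq:test} is specified by at most seven pairs of a decoder and a label, so each experiment has at most $(S|\Phi|)^7$ events. Condition on everything that precedes the $n'$ episodes of an experiment. By Bernstein's inequality, an empirical frequency $\hat p$ with mean $p$ satisfies
\[
|\hat p-p|\le\sqrt{2p\lambda/n'}+\lambda/n'\le\beta p+2\lambda/(\beta n')
\]
with probability at least $1-2e^{-\lambda}$. By a union bound, these inequalities all hold except with probability $2D^{-3}\le1/256$. An experiment has scale at most $BD^6$, so its actual measure $E$ then satisfies
\begin{equation}\label{eq:conc}
|\hat E(\cdot)-E(\cdot)|\le\beta E(\cdot)+D^6\eta.
\end{equation}
By Proposition~\ref{prop:margin}, both \eqref{eq:margin} and \eqref{eq:conc} hold throughout with probability at least $0.98$.

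On this event, we show by induction on the length of the interval that every call attains its target defect. Consider an experiment of a call. Its controllers, if any, have defect at most $\eta$ from the samplers that precede them. Replace their kernels by reach kernels one at a time, from right to left. By Proposition~\ref{prop:defect}, each replacement increases the measure. It adds mass at most $D^5\eta$, because the preceding blocks are still the actual ones and the product of the subsequent ideal kernels has row sums at most $D^5$. Thus $E^\circ-E$ is nonnegative with total mass at most $6D^5\eta\le D^6\eta$. With \eqref{eq:conc}, this proves \eqref{eq:accurate}, and Proposition~\ref{prop:level} completes the induction. Finally, $\mu_t^\circ-\mu_t$ is nonnegative by Proposition~\ref{prop:defect}, and its total mass is the defect of the $t$th controller.

\paragraph{Corollary~\ref{cor:cover}.} Given $\xi$, any policy is a policy for the endogenous MDP with initial law $p_1$. Thinning retains each of its trajectories with probability at least $\{1-1/(2H)\}^H\ge1/2$. Hence
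\begin{equation}\label{eq:envelope}
\Prob^\pi(s_t=s\mid\xi)\le2v_t(s).
\end{equation}
It follows that $\Prob^\pi(x_t\in O)\le2\mu_t^\circ(x_t\in O)\le2\mu_t(x_t\in O)+2\Delta$. Dropping the requirement $F=1$ gives $\mu_t(x_t\in O)\le\sum_g\Prob^{\pi_{t,g}}(x_t\in O)$.

\paragraph{Theorem~\ref{thm:opt}.} Given $\xi$, the policy $\hat\pi$ is a Markov policy for the endogenous MDP. Let $q_t(s,\xi,\alpha)$ be its action value. It lies in $[0,1]$ whenever $v_t(s)>0$, since it is at most the optimal value of a reachable state. Define
\[
h_t(s,\xi)=q_t\{s,\xi,\pi^\star_t(s)\}-\sum_\alpha\hat\pi_t\{\alpha\mid X_t(s,\xi)\}\,q_t(s,\xi,\alpha).
\]
The occupancy $d^\star_t$ of $\pi^\star$ does not depend on $\xi$, and $w_t=d^\star_t/v_t$ takes values in $[0,2]$ by \eqref{eq:envelope}. The performance difference identity \citep{kakade2002}, applied for each $\xi$, gives
\begin{equation}\label{eq:pdl}
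J(\pi^\star)-J(\hat\pi)=\sum_t\int w_th_t\,d\mu^\circ_t\le2H\Delta+\sum_t\int w_th_t\,d\mu_t.
\end{equation}
Fix $t$ and condition on $\hat\pi_{t+1},\ldots,\hat\pi_H$. Expand $w_t$ in binary as $w_t=\sum_{k\ge0}2^{-k}\one_{I_k}$, with $I_k\subseteq\cS$. Since $\sum_sw_t(s)v_t(s)=1$, we have $\sum_{s\in I_k}v_t(s)\le2^k$. Let $e=(\phi^\star_t,\sigma,k)$, where $\sigma$ equals $\pi_t^\star$ on $I_k$ and $\bot$ elsewhere. The conditional mean of $\hat r(\alpha)$ given $(F,s_t,\xi)$ is $Fq_t(s_t,\xi,\alpha)$, and $p^{(j)}$ is determined before episode $j$. Therefore
\begin{equation}\label{eq:mean}
\E\int\one_{I_k}h_t\,d\mu_t=\frac Sn\sum_{j=1}^n\E Z_{j,e}.
\end{equation}
The variable $Z_{j,e}$ vanishes unless $F=1$ and $s_t\in I_k$, an event of probability at most $2^k/S$. On this event it is the difference of two nonnegative variables, each with conditional second moment at most $A$. Hence $\E Z_{j,e}^2\le2A\,2^k/S$.

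The choice of $p^{(j)}$ makes $\sum_{e'}W_{e'}\omega_{e'}Z_{j,e'}=0$ in every episode, so the weights always sum to one. They remain positive because $|Z_{j,e'}|\le A$ and $\omega_{e'}\le1/(2A)$. The final weight of $e$ is thus at most one. Using $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
\[
\omega_e\sum_jZ_{j,e}-\omega_e^2\sum_jZ_{j,e}^2\le L+(k+1)\log2\le(k+2)L.
\]
Taking expectations and substituting into \eqref{eq:mean},
\[
2^{-k}\,\E\int\one_{I_k}h_t\,d\mu_t\le\frac{2^{-k}S(k+2)L}{n\,\omega_e}+2A\omega_e=(k+4)\,2^{-k/2}\sqrt{\frac{SAL}{n}}.
\]
Since $\sum_{k\ge0}(k+4)2^{-k/2}<22$, summing over $k$ and $t$ in \eqref{eq:pdl} proves the theorem.

\paragraph{Theorem~\ref{thm:main}.} Take $\Delta=\varepsilon/(40H)$ and $n=\lceil(440H)^2SAL/\varepsilon^2\rceil$. On the event of Theorem~\ref{thm:deconf}, the expected suboptimality is at most $\varepsilon/10$ by Theorem~\ref{thm:opt}. Suboptimality is nonnegative, so Markov's inequality bounds the overall failure probability by $0.1+0.02<1/8$. The two stages use at most $Hn+40H\lambda D^{32k_0+35}/\varepsilon$ episodes, which has the stated form.

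\paragraph{Theorem~\ref{thm:lower}.} Let $N=|\Phi|$. During the first $H-1$ steps, the learner moves through a fully observed deterministic binary tree, with no rewards, to one of $\lfloor S/2\rfloor$ leaves $j$. The state at time $H$ is $(j,z)$, where $z$ is a uniform sign. In a model with index $k\le N$, the observation is $(j,y)$ with $y\in\{-1,1\}^N$, where $y_k=z$ and the other coordinates are independent uniform signs. The $k$th decoder returns the current node before time $H$ and $(j,y_k)$ at time $H$. This is a block MDP, and $y$ is uniform for every $k$.

Label the actions at time $H$ as $(i,\sigma)$, with $i\le\lfloor A/2\rfloor$ and $\sigma=\pm1$; a leftover action has reward zero. Call $(j,i)$ an arm. The number $n_0$ of arms satisfies $\max(8,SA/9)\le n_0\le SA/4$. In model $(\iota,k)$, the reward is Bernoulli with mean $1/2+4\varepsilon\sigma z$ on arm $\iota$ and with mean $1/2$ on the other arms. The optimal value is $1/2+4\varepsilon$, and an $\varepsilon$-optimal policy must \emph{favor} $\iota$, that is, play it with probability at least $1/2$. Whether a policy favors an arm does not depend on the model, and a policy favors at most two arms. Let $\Prob_0$ denote the law under which all arms have mean $1/2$.

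Put $m=\lfloor\log N/(128\varepsilon^2)\rfloor\ge\log N/(256\varepsilon^2)$, and suppose an algorithm uses $n\le mn_0/4$ episodes. At most $n/m+2\le n_0/2$ arms are either played at least $m$ times or favored by its output. Hence there is an arm $\iota$ for which the event $\mathcal E$, that $\iota$ is played fewer than $m$ times and is not favored, has $\Prob_0(\mathcal E)\ge1/2$.

Let $L_k$ be the product of $1+8\varepsilon y_k\sigma(2r_H-1)$ over the first $m$ plays of $\iota$, or over all of them if there are fewer, and let $\bar L=N^{-1}\sum_kL_k$. On $\mathcal E$, the variable $L_k$ is the likelihood ratio of model $(\iota,k)$ to $\Prob_0$. Under $\Prob_0$, the sign $2r_H-1$ is uniform given everything before it, so the running products are martingales. Each included play multiplies the conditional second moment by $1+64\varepsilon^2$. At all times, therefore, $\E_0L_k^2\le(1+64\varepsilon^2)^m\le\sqrt N$.

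In any episode, the increment of $\bar L$ is at most $8\varepsilon|N^{-1}\sum_kL_ky_k|$ in absolute value, where the $L_k$ take their current values and $y$ is uniform and independent of them. Martingale increments are orthogonal, so
\[
\E_0(\bar L-1)^2\le\frac{64\varepsilon^2n}{\sqrt N}\le\frac{n_0\log N}{8\sqrt N}\le\frac{\log N}{32N^{1/4}}<\frac1{16}.
\]
The average over $k$ of the probability of $\mathcal E$ in model $(\iota,k)$ is thus $\E_0(\bar L\one_{\mathcal E})\ge1/2-1/4$. In one of these models the algorithm fails with probability at least $1/4$. Hence $n^\star(\varepsilon)>mn_0/4\ge c\,SA\log N/\varepsilon^2$.

\paragraph{Corollary~\ref{cor:rate}.} The hypothesis gives $S\log A\le\log|\Phi|$. Multiply the bounds of Theorems~\ref{thm:main} and~\ref{thm:lower} by $\varepsilon^2$ and let $\varepsilon\to0$.

\begin{thebibliography}{99}

\bibitem[Amortila et~al.(2024)]{amortila2024}
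P.~Amortila, D.~J. Foster, N.~Jiang, A.~Krishnamurthy, and Z.~Mhammedi. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. \emph{NeurIPS}, 2024. arXiv:2410.17904.

\bibitem[Bagnell et~al.(2003)]{bagnell2003}
J.~A. Bagnell, S.~Kakade, A.~Y. Ng, and J.~Schneider. Policy search by dynamic programming. \emph{NeurIPS}, 2003.

\bibitem[Blum and Mansour(2007)]{blum2007}
A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8:1307--1324, 2007.

\bibitem[Du et~al.(2019)]{du2019}
S.~S. Du, A.~Krishnamurthy, N.~Jiang, A.~Agarwal, M.~Dud\'ik, and J.~Langford. Provably efficient RL with rich observations via latent state decoding. \emph{ICML}, 2019.

\bibitem[Efroni et~al.(2022a)]{efroni2022a}
Y.~Efroni, D.~Misra, A.~Krishnamurthy, A.~Agarwal, and J.~Langford. Provable RL with exogenous distractors via multistep inverse dynamics. \emph{ICLR}, 2022. arXiv:2110.08847.

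\bibitem[Efroni et~al.(2022b)]{efroni2022b}
Y.~Efroni, D.~J. Foster, D.~Misra, A.~Krishnamurthy, and J.~Langford. Sample-efficient reinforcement learning in the presence of exogenous information. \emph{COLT}, 2022. arXiv:2206.04282.

\bibitem[Gaillard et~al.(2014)]{gaillard2014}
P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. \emph{COLT}, 2014.

\bibitem[Jiang et~al.(2017)]{jiang2017}
N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem[Levine et~al.(2025)]{levine2025}
A.~Levine, P.~Stone, and A.~Zhang. Learning a fast mixing exogenous block MDP using a single trajectory. \emph{ICLR}, 2025. arXiv:2410.03016.

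\bibitem[Mhammedi et~al.(2023)]{mhammedi2023}
Z.~Mhammedi, D.~J. Foster, and A.~Rakhlin. Representation learning with multi-step inverse kinematics: An efficient and optimal approach to rich-observation RL. \emph{ICML}, 2023.

\bibitem[Mhammedi et~al.(2024)]{mhammedi2024}
Z.~Mhammedi, D.~J. Foster, and A.~Rakhlin. The power of resets in online reinforcement learning. \emph{NeurIPS}, 2024. arXiv:2404.15417.

\bibitem[Misra et~al.(2020)]{misra2020}
D.~Misra, M.~Henaff, A.~Krishnamurthy, and J.~Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. \emph{ICML}, 2020.

\bibitem[Mulmuley et~al.(1987)]{mulmuley1987}
K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7:105--113, 1987.

\bibitem[Tosh and Hsu(2022)]{tosh2022}
C.~J. Tosh and D.~Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. \emph{ICML}, 2022.

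\bibitem[Xie and Jiang(2021)]{xie2021}
T.~Xie and N.~Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.

\bibitem[Xie et~al.(2023)]{xie2023}
T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang, and S.~M. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023. arXiv:2210.04157.

\end{thebibliography}

\end{document}
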